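# The Cost of a Finite Window in Mismatched CUSUM for Finite Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooper and Meyn select the increments of a CUSUM test by a convex program over functions of the last $\delta$ observations. We determine how quickly the value of this program can approach its information bound $I$ as $\delta$ grows. Consider any hidden Markov model with finitely many states and symbols, irreducible pre- and post-change dynamics, and finite relative entropy rate. The gap is either exponentially small in $\delta$ or of exact order $\delta^{-1/2}$. The slow case occurs precisely when the relative entropy of $n$ observations falls short of its linear rate by order $\sqrt n$.

For a three-state model we prove the slow rate for the cost itself, and for every scalar statistic with a monotone update. With eagerness penalty $\kappa$, the least cost attainable with window $\delta$ is
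$$\frac{\log\kappa}{I}+\Theta\Big(\frac{\log\kappa}{\sqrt{\min(\delta,\log\kappa)}}\Big),$$
uniformly in $\delta$ as $\kappa\to\infty$. A CUSUM test attains this order.

## 1 Introduction

In quickest change detection, observations $Y_1,Y_2,\dots$ change their statistics at an unobserved time $\tau_a$. A policy is a stopping time $\tau_s$. Cooper and Meyn [1] evaluate it by mean delay plus weighted mean eagerness,
$$J=\mathsf{MDD}+\kappa\,\mathsf{MDE}=\mathsf E[(\tau_s-\tau_a)_+]+\kappa\,\mathsf E[(\tau_a-\tau_s)_+].\tag{1}$$
They study a hidden Markov model (HMM) and the tests
$$\mathcal X_n=\max\{0,\mathcal X_{n-1}+F(Y_n^{(\delta)})\},\qquad \tau_s=\min\{n:\mathcal X_n\ge H\}.\tag{2}$$
Here $\mathcal X_0=0$, and $Y^{(\delta)}_n$ lists the last $\min(\delta,n)$ observations.

To leading order, their cost approximation for the best $F$ is $\log\kappa$ divided by the value of the program
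$$\max\ \mu_1(F)\quad\text{subject to}\quad\Lambda_0(F)\le\varrho,\quad\mu_0(F)\le0.\tag{3}$$
The laws $\mu_0,\mu_1$ describe stationary behavior before and after the change. The function $\Lambda_0$ is the pre-change cumulant generating function, and $\varrho$ is the survival exponent of $\tau_a$. The value of (3) is at most $I=\varrho+\mathcal K$, where $\mathcal K$ is the relative entropy rate of $\mu_1$ with respect to $\mu_0$.

It is suggested in [1, Section 4.3] that an HMM generally calls for $\delta=\infty$. Yet in the numerical HMM example of that paper, $\delta=2$ loses only about two percent. This paper asks how much can be gained by lengthening the window when $F$ is chosen optimally.

**Contributions.**

**1.** *Two rates, and none in between.* Let $\Delta(\delta)$ be the gap between $I$ and the value of the program over all functions of $\delta$ observations. For finite irreducible models with $\mathcal K<\infty$, Theorem 3.1 gives
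$$\Delta(\delta)\le Ce^{-\eta\delta}\qquad\text{or}\qquad\Delta(\delta)\asymp\delta^{-1/2},$$
and identifies which case holds. No positivity or filter stability is assumed. In particular, no such model has $\Delta(\delta)\asymp1/\delta$.

**2.** *A lower bound beyond CUSUM.* Theorem 4.1 concerns a two-state device whose sensor reports only whether the state has switched. For this model the slow rate holds for the cost (1), uniformly in $\delta$ and in large $\kappa$. The lower bound covers every monotone scalar recursion, even one that depends on time and on $\kappa$. To come within $O(\sqrt{\log\kappa})$ of the Bayes cost, such a recursion needs a window of the same order as the detection delay.

The cost approximation of [1] is used only to interpret $\Delta$. No proof below depends on it.

**Literature.** Asymptotic optimality for HMMs is studied in [2,3,4] for statistics that are not restricted to a finite window. Xie, Moustakides and Xie [5] optimize the window of a CUSUM test, but their window serves to estimate an unknown parameter. Here the model is known.

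When $\mu_0$ is uniform and i.i.d., $\Delta(\delta)$ is the error of the conditional block entropy of $\mu_1$. Exponential bounds on that error were obtained by Birch [6] under positivity and by Travers [7] under path-mergeability. That special case is never slow.

The slow case comes from a tie between pre-change explanations of the data. Ties are known to produce square-root terms in multihypothesis sequential testing [8], and the case $\delta=\infty$ of Theorem 4.1 is an effect of that kind. The new point is that a finite window pays this price once in every $\delta$ observations. Our example uses diagonal and antidiagonal matrices, as does Kifer's example [9] in the theory of random matrix products. Likelihood exponents of HMMs with zero transitions are studied in [10].

Several tools are borrowed. Lemma A.1 is classical in substance [11], and related triangular forms appear in [12]. The local expansion (14) is modeled on the avalanche principle [13]. We treat a scalar recursion as a monotone branching program, a notion taken from [14].

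**Organization.** Section 2 fixes the model. Section 3 states the dichotomy, and Section 4 treats the example. Conclusions are in Section 5, and the proofs are in the Appendix.

## 2 The POMDP Model

### 2.1 Notation and basic assumptions

The hidden chain $\Phi$ evolves on $\Omega=\Omega_0\cup\Omega_1$, and $\tau_a$ is its entrance time to the absorbing set $\Omega_1$. For $i=0,1$ and $a,a'\in\Omega_i$ let
$$M^i_y(a,a')=\mathsf P\{\Phi_{k+1}=a',\,Y_{k+1}=y\mid\Phi_k=a\}.$$
This includes the form $Y_k=h(\Phi_k)$ of [1]. For a word $w=y_1\cdots y_n$ put $M^i_w=M^i_{y_1}\cdots M^i_{y_n}$ and $p_i(w)=\|M^i_w\|$, where the norm is the sum of the entries.

**Assumption A.**

(i) The set $\Omega$ and the alphabet $\mathsf Y$ are finite.

(ii) The matrices $\sum_yM^0_y$ and $\sum_yM^1_y$ are irreducible. The first has Perron eigenvalue $e^{-\varrho}\in(0,1)$.

(iii) If $p_1(w)>0$ then $p_0(w)>0$.

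Part (ii) excludes the transient states that [1] permits within $\Omega_0$ and $\Omega_1$. Part (iii) is equivalent to $\mathcal K<\infty$.

The letters $C$ and $\eta$ denote positive constants that depend only on the model and may change between appearances. With $N=|\Omega|$,
$$p_i(ww')\le p_i(w)p_i(w'),\qquad\sum_{|w|=n}p_i(w)\le N.\tag{4}$$
Also $p_i(w)\ge e^{-C|w|}$ whenever $p_i(w)>0$.

Let $\mu_1$ be the stationary output law on $\Omega_1$. Let $\mu_0$ be the stationary output law of the chain conditioned to remain in $\Omega_0$, that is, of its Perron transform. Perron vectors are positive, so uniformly in $w$,
$$\mu_1(w)\asymp p_1(w),\qquad\mu_0(w)\asymp e^{\varrho|w|}p_0(w).\tag{5}$$

### 2.2 The window gap

For $F:\mathsf Y^\delta\to\mathbb R$, let $S_F(w)$ be the sum of $F$ over the length-$\delta$ subwords of $w$. Define
$$\Lambda_0(F)=\lim_n\frac1n\log\sum_{|w|=n}\mu_0(w)e^{S_F(w)},\qquad\Delta(\delta)=\mathcal K-\sup_F\{\mu_1(F)-\Lambda_0(F)\}.$$
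The gap $\Delta$ is nonnegative and nonincreasing. Since constants can be added to $F$, the number $I-\Delta(\delta)$ is the value of (3) without the sign constraint. We also need the entropy deficit
$$\beta_n=n\mathcal K-D(\mu_1^{(n)}\|\mu_0^{(n)}),$$
where $\mu_i^{(n)}$ is the law of $n$ consecutive observations.

## 3 Optimizing the Window

**Theorem 3.1 (Dichotomy).** *Under Assumption A exactly one of the following holds.*

*(a) $\beta_n=O(\log n)$, and $\Delta(\delta)\le Ce^{-\eta\delta}$ for all $\delta\ge1$.*

*(b) $\beta_n\asymp\sqrt n$ as $n\to\infty$, and $\eta\,\delta^{-1/2}\le\Delta(\delta)\le C\delta^{-1/2}$ for all $\delta\ge1$.*

*If $\mu_0\ne\mu_1$, the same bounds hold when the constraint $\mu_0(F)\le0$ is retained in (3).*

The proof sorts the hidden paths that could explain the data into finitely many classes. Each class has a log likelihood that is additive up to a bounded error. Case (b) occurs when two pre-change classes share the largest growth rate under $\mu_1$ but their log likelihoods have unbounded difference. That difference fluctuates by order $\sqrt\delta$ over a window, and a single sum $S_F$ cannot follow both.

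Kaijser's subrectangularity condition [15] rules out such a tie.

**Corollary 3.2 (A sufficient condition for the fast rate).** *Suppose Assumption A holds, and the support of $M^0_w$ is a product set for some word with $p_1(w)>0$. Then case (a) holds.*

This applies to Model 2 of [1], whose pre-change matrices can be taken strictly positive.

## 4 Performance for a Three-State Model

Fix $\theta,\varrho>0$. Let $Z_0,Z_1,\dots$ be i.i.d. signs with $\mathsf P\{Z_k=z\}=e^{\theta z}/(2\cosh\theta)$. The change time is independent of them, with $\mathsf P\{\tau_a>n\}=e^{-\varrho n}$. Before the change,
$$Y_k=Z_{k-1}Z_k,\qquad1\le k<\tau_a.$$
From time $\tau_a$ on, the observations are independent fair signs. We call this the *switching model*. It has two pre-change states and one post-change state.

For $w=y_1\cdots y_n$ let $R(w)=\sum_{k=1}^ny_1\cdots y_k$. Summing over $Z_0$ gives
$$\ell(w):=\log\frac{\mu_1(w)}{e^{-\varrho n}\mu_0(w)}=nI-\log\frac{\cosh(\theta(1+R(w)))}{\cosh\theta},\qquad I=\varrho+\log\cosh\theta.\tag{6}$$
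Under $\mu_1$, $R$ is a simple random walk. Hence $\beta_n\sim\theta\sqrt{2n/\pi}$, and the model is in case (b).

A *monotone rule with window $\delta$* has a real statistic with fixed initial value and
$$\mathcal X_n=\Psi_n(\mathcal X_{n-1},Y_n^{(\delta)}),\qquad\tau_s=\min\{n:\mathcal X_n\ge H_n\},$$
where each $\Psi_n$ is nondecreasing in its first argument. The maps and thresholds are otherwise arbitrary. This covers the CUSUM, Shiryaev, Shiryaev–Roberts and exponentially weighted recursions with any window-$\delta$ score. For $\delta=\infty$ it covers every policy.

Let $J^{\rm mon}_\delta(\kappa)$ and $J^{\rm cusum}_\delta(\kappa)$ be the infima of (1) over monotone rules and over tests (2), respectively.

**Theorem 4.1 (Uniform cost bounds).** *In the switching model there are $\eta,C,\kappa_0$, depending only on $\theta$ and $\varrho$, such that for all $\kappa\ge\kappa_0$ and $1\le\delta\le\infty$,*
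$$\frac LI+\frac{\eta L}{\sqrt{\min(\delta,L)}}\le J^{\rm mon}_\delta(\kappa)\le J^{\rm cusum}_\delta(\kappa)\le\frac LI+\frac{CL}{\sqrt{\min(\delta,L)}},\qquad L=\log\kappa.$$

The Bayes cost is therefore $L/I+\Theta(\sqrt L)$. For $\delta$ up to a small multiple of $L$, the best monotone rule exceeds it by $\Theta(L/\sqrt\delta)$.

Monotonicity cannot be dropped. The recursion $Q_n=1+Y_nQ_{n-1}$, with $Q_0=1$, has window one and satisfies $|Q_n|=|1+R(Y_1^n)|$. It therefore computes $\ell(Y_1^n)$. Stopping when $\ell(Y_1^n)\ge L$ costs $L/I+O(\sqrt L)$, as shown at the end of Section A.7.

## 5 Conclusions

Under Assumption A, a longer window closes the gap in the program of [1] either exponentially fast or at the rate $\delta^{-1/2}$. Three hidden states suffice for the slow rate, and in that example no monotone scalar statistic improves on its order.

Two questions remain open here. One is whether $\sqrt\delta\,\Delta(\delta)$ converges in case (b). The other is which models in case (b) obey the lower bound for all monotone rules.

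## References

[1] A. Cooper and S. Meyn. Quickest change detection using mismatched CUSUM. arXiv:2409.07948.

[2] C.-D. Fuh. SPRT and CUSUM in hidden Markov models. *Ann. Statist.* 31, 2003.

[3] C.-D. Fuh and A. G. Tartakovsky. Asymptotic Bayesian theory of quickest change detection for hidden Markov models. arXiv:1607.00624.

[4] S. Dayanik and K. Yamazaki. Asymptotic theory of sequential detection and identification in the hidden Markov models. arXiv:1312.3352.

[5] L. Xie, G. V. Moustakides and Y. Xie. Window-limited CUSUM for sequential change detection. arXiv:2206.06777.

[6] J. J. Birch. Approximations for the entropy for functions of Markov chains. *Ann. Math. Statist.* 33, 1962.

[7] N. F. Travers. Exponential bounds for convergence of entropy rate approximations in hidden Markov models satisfying a path-mergeability condition. arXiv:1211.6181.

[8] V. P. Dragalin, A. G. Tartakovsky and V. V. Veeravalli. Multihypothesis sequential probability ratio tests, Part II. *IEEE Trans. Inform. Theory* 46, 2000.

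[9] Y. Kifer. Perturbations of random matrix products. *Z. Wahrsch. Verw. Gebiete* 61, 1982.

[10] O. Darwin and S. Kiefer. On the sequential probability ratio test in hidden Markov models. arXiv:2207.14088.

[11] J. S. Montague and R. J. Plemmons. Maximal subgroups of the semigroup of relations. *J. Algebra* 13, 1969.

[12] A. Thomas. Normalized image of a vector by an infinite product of nonnegative matrices. arXiv:1808.09803.

[13] M. Goldstein and W. Schlag. Hölder continuity of the integrated density of states for quasi-periodic Schrödinger equations and averages of shifts of subharmonic functions. *Ann. of Math.* 154, 2001.

[14] R. Meka and D. Zuckerman. Pseudorandom generators for polynomial threshold functions. *SIAM J. Comput.* 42, 2013.

[15] T. Kaijser. A limit theorem for partially observed Markov chains. *Ann. Probab.* 3, 1975.

[16] G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* 85, 1957.

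## A Appendix

In Sections A.1–A.5, probabilities refer to the stationary post-change model. Define
$$\lambda_i=\lim_n\tfrac1n\mathsf E\log p_i(Y_1^n),\qquad r_i(n)=\mathsf E\log p_i(Y_1^n)-n\lambda_i.$$
By (4), $r_i$ is subadditive and nonnegative. Block entropy is at least $n$ times the entropy rate, so $r_1(n)=O(1)$. Then (5) gives
$$I=\lambda_1-\lambda_0,\qquad\beta_n=r_0(n)+O(1).$$
Write $\Pi(F)=\Lambda_0(F)-\varrho$. This is the exponential growth rate of $\sum_{|w|=n}p_0(w)e^{S_F(w)}$, and
$$\Delta(\delta)=I-\sup_F\{\mu_1(F)-\Pi(F)\}=I-\sup\{\mu_1(F):\Pi(F)<0\}.$$

### A.1 Classes of hidden paths

Let $M_w=M_w^0\oplus M_w^1$ and $\mathcal L=\{w:p_1(w)>0\}$. The *pattern* $[w]$ is the support of $M_w$, regarded as a relation on $\Omega$. Thus $[ww']=[w][w']$.

An idempotent relation $\mathsf e$ is transitive. Write $a\preceq a'$ for $(a,a')\in\mathsf e$, and call $a$ *looping* if $a\preceq a$. The looping states split into *classes* of mutually related states, and $\preceq$ partially orders the classes. Let $\mathcal C_i$ be the set of classes in $\Omega_i$. Note that $c\preceq a\preceq c$ implies $a\in c$.

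**Lemma A.1.** *There is a nonempty $u\in\mathcal L$ with $\mathsf e=[u]$ idempotent such that the following hold. Let $\mathcal W$ consist of the words of $\mathcal L$ having $u$ as both prefix and suffix.*

*(i) $\mathcal W$ is closed under concatenation, and $G=\{[w]:w\in\mathcal W\}$ is a group with identity $\mathsf e$.*

*(ii) Each $\mathcal C_i$ is nonempty, and $G$ acts on it by order automorphisms $c\mapsto cg$. Moreover, $(a,a')\in g$ if and only if $a\preceq c$ and $cg\preceq a'$ for some class $c$.*

**Proof:** Let $T$ be the finite monoid of patterns. Let $\mathcal Z$ be the ideal, possibly empty, of patterns whose $\Omega_1$ part is empty. Choose a nonempty $w\in\mathcal L$ that minimizes $|T[w]T|$. By irreducibility, some extension $wv$ labels a loop in $\Omega_1$. All its powers lie in $\mathcal L$, and one of them, $u$, has an idempotent pattern.

By definition $G=\mathsf eT\mathsf e\setminus\mathcal Z$. For $g\in G$, minimality gives $TgT=T[w]T$, so $\mathsf e=xgx'$ for some $x,x'\in T$. We may replace $x,x'$ by $\mathsf ex\mathsf e,\mathsf ex'\mathsf e$. In the finite monoid $\mathsf eT\mathsf e$ every factor of the identity is a unit, so $g$ is a unit. Conversely, no unit lies in $\mathcal Z$. Thus $G$ is the group of units, which proves (i).

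For (ii), $\mathsf e=\mathsf e^{N+1}$ shows that $a\preceq a'$ implies $a\preceq c\preceq a'$ for some class $c$. Both parts of $\mathsf e$ are nonempty by Assumption A(iii), so both $\mathcal C_i$ are nonempty.

Put $c^\uparrow=\{a:c\preceq a\}$. The images $A\mathsf e$, for $A\subseteq\Omega$, are exactly the unions of such sets. The sets $c^\uparrow$ are the nonempty members of this family that are not unions of smaller members, because a member containing a point of $c$ contains $c^\uparrow$. The map $A\mapsto Ag$ is a union-preserving bijection of the family. It therefore permutes the sets $c^\uparrow$ and preserves their inclusions. Define $cg$ by $c^\uparrow g=(cg)^\uparrow$. Finally,
$$\{a\}g=\{a\}\mathsf eg=\bigcup_{c:\,a\preceq c}(cg)^\uparrow.\qquad\blacksquare$$

For $w\in\mathcal W$ write $cw=c[w]$. Let $M_w^{(c)}$ be the $c\times cw$ block of $M_w$, and set $f_c(w)=\log\|M_w^{(c)}\|$.

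**Lemma A.2.** *(i) For $w,w'\in\mathcal W$, the entries of $M_w^{(c)}$ are positive and within a factor $C$ of each other. Also $M^{(c)}_{ww'}=M^{(c)}_wM^{(cw)}_{w'}$. Consequently $|f_c(w)|\le C|w|$, and for a constant $C_0$,*
$$0\le f_c(w)+f_{cw}(w')-f_c(ww')\le C_0.\tag{7}$$

*(ii) Let $w=w_1\cdots w_m$ with $w_j\in\mathcal W$, and let $i\in\{0,1\}$. The factors can be grouped into at most $N$ consecutive segments $s_k$ so that*
$$\max_{c\in\mathcal C_i}f_c(w)\le\log p_i(w)\le\sum_k\max_{c\in\mathcal C_i}f_c(s_k)+C\big(\log m+\max_j|w_j|\big).\tag{8}$$

**Proof:** (i) Positivity follows from Lemma A.1(ii). Rows of $M_u$ indexed by one class have the same support, so they are comparable. The same holds for columns. Since $w$ begins and ends with $u$, the entries of $M_w^{(c)}$ are comparable.

Suppose a path from $c$ to $cww'$ is at $a$ after reading $w$. Then $cw\preceq a\preceq c'$ for some class $c'$ with $c'w'\preceq cww'$. Hence $c'\preceq cw$ and $a\in cw$. This gives the product formula, and (7) follows by comparability.

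(ii) The lower bound is immediate. Put $g_j=[w_1\cdots w_j]$ and $g_0=\mathsf e$. Expand $p_i(w)$ as a sum over the states $a_0,\dots,a_m$ at the ends of the factors. For each nonzero term there are classes $c_j$ with $a_{j-1}\preceq c_jg_{j-1}$ and $c_jg_j\preceq a_j$.

It follows that $c_1\preceq\cdots\preceq c_m$, and that $a_j\in c_jg_j$ whenever $c_j=c_{j+1}$. Such a sequence has at most $N$ constant runs, so there are at most $(Nm)^N$ sequences.

Fix a sequence, and consider a run $j=r,\dots,t$ with value $c$. Bound its two end factors by one. Summing over $a_r,\dots,a_t$ gives at most $N\exp f_{cg_r}(w_{r+1}\cdots w_{t-1})$ if $t\ge r+2$, and at most $N^2$ otherwise. By (i), either bound is at most
$$\exp\big(f_{cg_{r-1}}(w_r\cdots w_t)+C\max_j|w_j|\big).$$
The sequence with the largest contribution yields (8). $\blacksquare$

### A.2 Regeneration and fluctuations

Let $\mathcal E=\{w\in\mathcal W:[w]=\mathsf e\}$. Fix a looping state $s\in\Omega_1$, with class $d$. For each $g\in G$ fix $z_g\in\mathcal W$ with pattern $g$.

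**Lemma A.3.** *The observations can be written as $W_0W_1W_2\cdots$, where $W_1,W_2,\dots$ are i.i.d. words of $\mathcal E$, and $|W_0|$ and $|W_1|$ have exponential tails. For all $m\ge1$ and $z\in\mathcal E$,*
$$q_m(z):=\mathsf P\{W_1\cdots W_m=z\}\le Ce^{f_d(z)}.\tag{9}$$
*For every $w\in\mathcal E$ there are $m\ge1$ and $z\in\mathcal W$ with $|z|\le C$ and $q_m(uwz)>0$.*

**Proof:** Let $t_0$ be the first time at which $\Phi=s$ and the last $|u|$ observations spell $u$. Let $t_j$ be the first time after $t_{j-1}$ at which $\Phi=s$ and the output since $t_{j-1}$ has the form $vuu$ with $[uvu]=\mathsf e$. Set $W_j=uvu$, and let $W_0$ be the first $t_0-|u|$ symbols.

From any history the next of these times occurs within $C$ steps with probability at least $\eta$. This is clear for $t_0$. For $t_j$, first move to $s$, and let $x$ be the output since $t_{j-1}$. The pattern $g=[uxu]$ contains $(s,s)$. So does $g^{-1}$, which is a power of $g$. The chain can therefore emit $uz_{g^{-1}}uu$ and return to $s$, which meets the condition.

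This proves the tail bounds. The strong Markov property gives the i.i.d. assertion.

If $W_1\cdots W_m=z=uz'$, then the chain emits $z'u$ along a loop at $s$. Hence $q_m(z)\le M_{zu}(s,s)/M_u(s,s)$, which gives (9).

For the last assertion, let the chain emit $wuu$ along a loop at $s$ after time $t_0$, and then regenerate within $C$ steps. $\blacksquare$

Words of $\mathcal E$ fix every class. By (7), $\mathsf Ef_c(W_1\cdots W_m)$ is additive in $m$ up to $C_0$. Hence there is a number $\gamma_c$ for which
$$X_m^c=f_c(W_1\cdots W_m)-\gamma_c|W_1\cdots W_m|$$
satisfies $|\mathsf EX_m^c|\le C_0$.

Call a class *dominant* if it maximizes $\gamma_c$ over its set $\mathcal C_i$. Let $\mathcal D_i$ be the set of dominant classes in $\mathcal C_i$. Two classes of $\mathcal D_i$ are *tied* if $f_c-f_{c'}$ is unbounded on $\mathcal E$.

**Lemma A.4.**

*(i) $\|\max_{k\le m}|X_k^c|\|_4\le C\sqrt m$. For each $\varepsilon>0$, the probability that this maximum exceeds $\varepsilon m$ is exponentially small in $m$.*

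*(ii) $\lambda_i=\max_{c\in\mathcal C_i}\gamma_c$ and $r_i(n)\le C\sqrt n$.*

*(iii) If $c,c'$ are tied, then $\zeta_m=X_m^c-X_m^{c'}$ satisfies $\mathsf E|\zeta_m-\mathsf E\zeta_m|\ge\eta\sqrt m$ for all large $m$.*

*(iv) No two classes of $\mathcal D_1$ are tied.*

**Proof:** (i) By (7), the martingale $\mathsf E[X_m^c\mid W_1,\dots,W_k]$ is within $C$ of $X_k^c$ for every $k\le m$. Its $k$th increment is at most $C|W_k|$ in absolute value. The Burkholder–Davis–Gundy inequality gives the moment bound. The conditional moment generating function of each increment is at most $e^{Ct^2}$ for small $|t|$, and the exponential maximal inequality gives the tail bound.

(ii) Put $\gamma^*=\max_{\mathcal C_i}\gamma_c$ and $W^*=\max_{0\le j\le n+1}|W_j|$, so that $\mathsf EW^*=O(\log n)$. Remove $W_0$ and the incomplete final word from $Y_1^n$. Then (4) and (8) give
$$\log p_i(Y_1^n)\le n\gamma^*+2N\max_{c,\,k\le n}|X_k^c|+C(W^*+\log n).$$
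Thus $\mathsf E\log p_i(Y_1^n)\le n\gamma^*+C\sqrt n$.

In the other direction, Kingman's theorem gives $n^{-1}\log p_i(Y_{t+1}^{t+n})\to\lambda_i$ almost surely, for every $t$. Since $\log p_i\ge f_c$ on $W_1\cdots W_m$, part (i) yields $\lambda_i\ge\gamma^*$.

(iii) Let $\sigma_m$ be the standard deviation of $\zeta_m$. Suppose that $\sigma_m$ is bounded. Doob's inequality, applied to the difference of the martingales in (i), then bounds $\mathsf E\max_{k\le m}|\zeta_k|$ uniformly in $m$.

Any finite tuple of possible values of $W_j$ appears consecutively among the first $m$ words with probability at least $1/2$, once $m$ is large. By (7), $f_c-f_{c'}$ is then uniformly bounded on the concatenations of such tuples. The last assertion of Lemma A.3, with (7), extends the bound to $\mathcal E$. This contradicts the tie, so $\sigma_m$ is unbounded.

Independence and (7) give $\sigma_{2m}\ge\sqrt2\,\sigma_m-C$, and $\sigma_m\ge\sigma_k-C$ for $k\le m$. Iterating the first inequality from a large value of $\sigma$, and then using the second, gives $\sigma_m\ge\eta\sqrt m$ for all large $m$. Now apply $\mathsf E|V|\ge(\mathsf EV^2)^{3/2}/(\mathsf EV^4)^{1/2}$ and part (i).

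(iv) Let $\omega(n)=1/(n(n+1))$, so that $\sum_{n\ge1}\omega(n)=1$. Put $B=W_1\cdots W_m$. For $c\in\mathcal C_1$, (9) and (4) give
$$\mathsf E\big[\omega(|B|)e^{f_c(B)-f_d(B)}\big]\le C\sum_z\omega(|z|)p_1(z)\le C.$$
By Jensen's inequality, $\mathsf E(f_c(B)-f_d(B))_+=O(\log m)$. Hence $d$ is dominant. If $c$ is also dominant, the difference has bounded mean, so its mean absolute value is $O(\log m)$. By (iii), $f_c-f_d$ is bounded on $\mathcal E$. This holds for every $c\in\mathcal D_1$. $\blacksquare$

### A.3 The general upper bound

Let $\psi:\mathsf Y^{kb}\to\mathbb R$. For a word $w=x_1\cdots x_m$ made of blocks of length $b$, set
$$\Sigma_\psi(w)=\sum_{j=k}^m\psi(x_{j-k+1}\cdots x_j).$$

**Lemma A.5.** *Suppose that $\sum_{|w|=mb}p_0(w)e^{\Sigma_\psi(w)}\le Ae^{m\varepsilon}$ for all $m$, with $A$ independent of $m$. Then $\Pi(\psi/b)\le\varepsilon/b$, and so*
$$\Delta(kb)\le I-(\mu_1(\psi)-\varepsilon)/b.$$

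**Proof:** For $0\le r<b$, form $w^r$ by deleting the first $r$ symbols of $w$ and any incomplete final block. Then $S_{\psi/b}(w)=b^{-1}\sum_r\Sigma_\psi(w^r)$. Convexity and (4) give
$$p_0(w)e^{S_{\psi/b}(w)}\le\frac{N^2}b\sum_rp_0(w^r)e^{\Sigma_\psi(w^r)}.$$
Now sum over $w$. The deleted symbols contribute a factor bounded independently of $|w|$. $\blacksquare$

Take $k=1$ and $b=\delta$. Let $\nu$ be the average of $\mu_1^{(\delta)}$ and the uniform law. Put $\psi=\log(\nu/p_0)$ where $p_0>0$, and $\psi=0$ elsewhere. By (4), the lemma applies with $\varepsilon=0$. Therefore
$$\Delta(\delta)\le\frac{r_0(\delta)+C}{\delta}\le\frac C{\sqrt\delta}.\tag{10}$$

### A.4 The lower bound under a tie

**Lemma A.6.** *If two classes $c,c'\in\mathcal D_0$ are tied, then $\Delta(\delta)\ge\eta/\sqrt\delta$ for all $\delta\ge1$.*

**Proof:** Fix $F:\mathsf Y^\delta\to\mathbb R$ with $\Pi(F)<0$. The words $B_j=W_{j\delta+1}\cdots W_{(j+1)\delta}$, for $j\ge0$, are i.i.d. with law $q_\delta$. Each has length at least $\delta$. Put $\varphi(z,z')=S_F(zz')-S_F(z)$ and
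$$U_j^c=\varphi(B_{j-1},B_j)+f_c(B_j)-C_0+\log\omega(|B_j|)-\log q_\delta(B_j).$$

*Step 1: the mean.* The ergodic theorem gives $\mathsf E\varphi(B_0,B_1)=\mu_1(F)\,\mathsf E|B_1|$. By (9) and Lemma A.4(ii),
$$-\mathsf EU_1^c\le\delta\,\mathsf E|W_1|\,\big(I-\mu_1(F)\big)+C\log(\delta+1).\tag{11}$$

*Step 2: an exponential moment.* By (7), $\sum_{j=1}^k(f_c(B_j)-C_0)\le\log p_0(B_1\cdots B_k)$. Also,
$$\sum_{j=1}^k\varphi(B_{j-1},B_j)\le S_F(B_1\cdots B_k)+\delta\|F\|_\infty.$$
A factorization of a word is determined by the lengths of its factors, and the weights $\omega$ sum to one. Hence for every $k$,
$$\mathsf E\exp\sum_{j=1}^kU_j^c\le e^{\delta\|F\|_\infty}\sum_wp_0(w)e^{S_F(w)}<\infty.$$

Let $V^c=U_1^c+U_2^c$ and $\mathcal F=\sigma(B_0,B_2)$. Given all the even-indexed words, the sums $U_{2j-1}^c+U_{2j}^c$ are independent. Jensen's inequality therefore gives
$$k\,\mathsf E\log\mathsf E[e^{V^c}\mid\mathcal F]\le\log\mathsf E\exp\sum_{j=1}^{2k}U_j^c.$$
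Letting $k\to\infty$ shows that $\mathsf E\log\mathsf E[e^{V^c}\mid\mathcal F]\le0$.

*Step 3: fluctuations.* Put $\widetilde V^c=V^c-\mathsf E[V^c\mid\mathcal F]$ and $\Gamma=\log\mathsf E[e^{\widetilde V^c}\mid\mathcal F]\ge0$. Step 2 gives $\mathsf E\Gamma\le-2\,\mathsf EU_1^c$. Moreover,
$$\mathsf E\big[|\widetilde V^c|\,\big|\,\mathcal F\big]=2\,\mathsf E[\widetilde V^c_+\mid\mathcal F]\le2\log(1+e^\Gamma)\le2\Gamma+2\log2.$$
The same estimates hold for $c'$. All terms involving $F$ cancel in the difference:
$$\widetilde V^c-\widetilde V^{c'}=(f_c-f_{c'})(B_1)-\mathsf E(f_c-f_{c'})(B_1).$$
Lemma A.4(iii) and (11) now give, for large $\delta$,
$$\eta\sqrt\delta\le8\delta\,\mathsf E|W_1|\,\big(I-\mu_1(F)\big)+C\log(\delta+1).$$
The constants do not depend on $F$, so the claim holds for large $\delta$. Monotonicity of $\Delta$ covers the remaining values. $\blacksquare$

### A.5 The exponential bound, and Theorem 3.1

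**Lemma A.7.** *If no two classes of $\mathcal D_0$ are tied, then $\Delta(\delta)\le Ce^{-\eta\delta}$ and $r_0(n)=O(\log n)$.*

**Proof:** By Lemma A.4(iv), neither $\mathcal D_i$ contains a tie. For $g\in G$ and $w\in\mathcal W$, the word $z_gwz_{(g[w])^{-1}}$ lies in $\mathcal E$. Hence (7) gives
$$|f_c(w)-f_{c'}(w)|\le C\qquad\text{for }w\in\mathcal W,\ c,c'\in\mathcal D_ig.\tag{12}$$

*Step 1: good windows.* Let $b$ be large, and put $\eta_0=1/(2\mathsf E|W_1|)$. Call $(v,v')\in\mathcal W^2$ *regular* if two conditions hold:

- Each of $v,v'$ is a product of at least $\eta_0b$ words of $\mathcal W$.
- For each $i$ there is a translate $\mathcal D=\mathcal D_ig$ such that, for all $c\in\mathcal D$ and $c'\in\mathcal C_i\setminus\mathcal D$,
$$f_c(v)>f_{c'}(v)+C_0,\qquad f_{cv}(v')>f_{c'v}(v')+C_0.\tag{13}$$

The set $\mathcal D$ then consists of the $|\mathcal D_i|$ classes with largest $f_c(v)$, so we denote it by $\mathcal D_i(v)$. Likewise $\mathcal D_i(v')=\mathcal D_i(v)v$.

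If a block of length $b$ contains $uu$, its *cut* is the midpoint of the first occurrence. A window of three blocks is *good* if every block has a cut and the two words between the cuts form a regular pair $(v,v')$. On good windows define
$$\phi_i=\frac1{|\mathcal D_i|}\sum_{c\in\mathcal D_i(v)}\big[f_c(vv')-f_c(v)\big].$$
On bad windows set $\phi_i=0$. In both cases $|\phi_i|\le Cb$.

*Step 2: bad windows are exponentially rare.* Fix a small $\varepsilon>0$. Outside an event of probability exponentially small in $b$, the quantities
$$|W_k|,\qquad|X_k^c|,\qquad\big||W_1\cdots W_k|-k\,\mathsf E|W_1|\big|$$
are at most $\varepsilon b$ for all $c$ and all $k\le3b$.

Every junction of $W_j$ and $W_{j+1}$, for $j\ge1$, is the midpoint of a copy of $uu$. Each cut of $Y_1^{3b}$ therefore lies within $3\varepsilon b$ of the start of its block. We can write
$$v=zBz',\qquad v'=z''B'z'''.$$
Here the four words $z,\dots,z'''$ lie in $\mathcal W$ and have length $O(\varepsilon b)$. Each of $B$, $z'z''$ and $B'$ is a product of consecutive $W_j$. Both $B$ and $B'$ have length $b+O(\varepsilon b)$, and hence at least $\eta_0b$ factors.

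Since $[vz'']=[z]$, (7) shows that both $f_c(v)$ and $f_{cv}(v')$ equal $\gamma_{cz}b+O(\varepsilon b)$. For small $\varepsilon$ and large $b$, (13) holds with $\mathcal D=\mathcal D_i[z]^{-1}$.

*Step 3: a local expansion.* Suppose $w$ has $m\ge3$ blocks and all its three-block windows are good. Let $\widehat w=v_1\cdots v_{m-1}$ be the part between its first and last cuts. We claim that for some $\alpha>0$,
$$|\log p_i(\widehat w)-\Sigma_{\phi_i}(w)|\le C(b+me^{-2\alpha b}).\tag{14}$$

Fix $c\in\mathcal D_i(v_1)$ and put $c_j=cv_1\cdots v_{j-1}$. By Step 1, $c_j\in\mathcal D_i(v_j)$. On any segment $v_r\cdots v_t$, every class $c'\in\mathcal C_i$ satisfies $f_{c'}\le f_{c_r}+C$. For $c'\in\mathcal D_i(v_r)$ this is (12). Otherwise the images of $c'$ stay outside the sets $\mathcal D_i(v_j)$, and it follows by summing (13) and using (7). Thus (8) gives
$$|\log p_i(\widehat w)-f_c(\widehat w)|\le C(b+\log m).$$

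We use Birkhoff's theorem [16] in the following form. A positive matrix whose entries are within a fixed ratio maps the positive cone to a set of bounded Hilbert diameter, and contracts the Hilbert metric by a fixed factor less than one. So the image of the cone under $M^{(c_{j-1})}_{v_{j-1}}$ has diameter at most $Ce^{-\eta b}$. It follows that
$$f_c(v_1\cdots v_j)-f_c(v_1\cdots v_{j-1})=f_{c_{j-1}}(v_{j-1}v_j)-f_{c_{j-1}}(v_{j-1})+O(e^{-\eta b}).$$
Sum over $2\le j\le m-1$ and average over $c\in\mathcal D_i(v_1)$. Since $\log m\le b+me^{-b}$, this proves (14). Decrease $\alpha$ so that $\alpha\le1/2$ and a window is bad with probability at most $Ce^{-2\alpha b}$.

*Step 4: the means.* Take $w=Y_1^{mb}$ with $3\le m\le e^{\alpha b}$. When all windows are good, (4) gives
$$\log p_i(Y_1^{mb})-C\le\log p_i(\widehat w)\le\log p_i\big(Y_{b+1}^{(m-1)b}\big)+C.$$
The complementary event has probability $O(me^{-2\alpha b})$. On it, the two outer logarithms and $\Sigma_{\phi_i}$ are $O(mb)$. Taking expectations and using (14),
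$$r_i(mb)-Cb\le(m-2)\big(\mu_1(\phi_i)-b\lambda_i\big)\le r_i((m-2)b)+Cb.\tag{15}$$
With $m=\lfloor e^{\alpha b}\rfloor$, Lemma A.4(ii) yields
$$|\mu_1(\phi_i)-b\lambda_i|\le Cbe^{-\alpha b/2}.\tag{16}$$
Substituting this into (15) gives $r_0(mb)\le Cb$ for $3\le m\le e^{\alpha b/2}$. Choose $b=\lceil2\alpha^{-1}\log n\rceil$ and $m=\lfloor n/b\rfloor$. Subadditivity gives $r_0(n)=O(\log n)$.

*Step 5: the increment.* Set $\psi=\phi_1-\phi_0-C_1e^{-2\alpha b}$ on good windows and $\psi=-C_2b$ on bad ones. By (14), we can choose $C_1$ so that
$$p_0(w)e^{\Sigma_\psi(w)}\le e^{Cb}p_1(\widehat w)$$
for the words of Step 3.

Sum this bound over $\widehat w$ using (4), and over the at most $e^{Cb}$ choices of the two end pieces. The words with $m$ blocks and no bad window then contribute at most $e^{C_3b}$, uniformly in $m$. Enlarge $C_3$ so that this also holds for $m=1,2$, and so that $\psi\le C_3b$. The constant $C_3$ does not depend on $C_2$.

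For a general word, let $\mathcal J$ be the set of blocks at which a bad window ends. Split the word just before each such block. No piece contains a bad window. The windows that cross a split are the $|\mathcal J|$ bad ones and at most $|\mathcal J|$ others. With $C_2=2C_3+1$, (4) gives
$$\sum_{|w|=mb}p_0(w)e^{\Sigma_\psi(w)}\le e^{C_3b}\sum_{\mathcal J}e^{(2C_3-C_2)b|\mathcal J|}\le e^{C_3b}(1+e^{-b})^m.$$
By (16) and Step 2, $\mu_1(\psi)\ge bI-Cbe^{-\alpha b/2}$. Lemma A.5 gives $\Delta(3b)\le Ce^{-\alpha b/2}$. Monotonicity of $\Delta$ completes the proof. $\blacksquare$

**Proof of Theorem 3.1:** If $\mathcal D_0$ contains no tie, Lemma A.7 gives (a). If it contains a tie, Lemma A.6 and (10) give $\Delta(\delta)\asymp\delta^{-1/2}$. Then (10) also forces $r_0(n)\ge\eta\sqrt n-C$, and Lemma A.4(ii) gives (b).

The sign constraint can only enlarge the gap, so it remains to check the upper bounds. Both constructions give functions with $\Pi(F)\le0$ after subtraction of a constant, and with $F\le C^*$ for a positive $C^*$ independent of $\delta$.

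Choose a word $z$ with $\mu_0(z)\ne\mu_1(z)$. Let $E_\delta$ be the set of windows in which the frequency of $z$ is closer to $\mu_0(z)$ than to $\mu_1(z)$. Ergodicity gives $\mu_0(E_\delta)\to1$. The Chernoff bound for finite irreducible chains gives $\mu_1(E_\delta)\le Ce^{-\eta\delta}$.

Thus $F-2C^*\mathbf 1_{E_\delta}$ is feasible in (3) for large $\delta$, at an exponentially small loss. For bounded $\delta$ use $F=0$. $\blacksquare$

**Proof of Corollary 3.2:** By irreducibility, $w$ is a subword of a word of $\mathcal W$, with pattern $g$, say. A product of relations is a product set whenever one of its factors is. So the $\Omega_0$ part of $\mathsf e=gg^{-1}$ is a product set. Its looping states form a single class, and there is no tie. $\blacksquare$

### A.6 Monotone rules: the lower bound in Theorem 4.1

We now work in the switching model. For a policy and a prefix $x\in\{\pm1\}^k$, let
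$$A(x,n)=\{w\in\{\pm1\}^n:\text{the policy stops by time }k+n\text{ on }xw\}.$$

**Lemma A.8.** *There are absolute constants $\eta_1,\delta_0>0$ with the following property. Let $A=A(x,n)$ come from a monotone rule with window $\delta\ge\delta_0$. If $m=\lfloor n/\delta\rfloor\ge12$ and $\mu_1(A)\ge1/2$, then*
$$\mu_1\big(A\cap\{|R|\ge\eta_1m\sqrt\delta\}\big)\ge e^{-m}.$$

**Proof:** Set the statistic to $+\infty$ from the stopping time on. The updates remain nondecreasing, and $A$ is the event that the final value is $+\infty$.

Divide $w$ into $m$ blocks of length $\delta$, attaching the remainder to the last block. Let $\xi_j$ be the first symbol of block $j$, and fix all the other symbols. A window ending in block $j$ contains no $\xi_i$ with $i\ne j$. The statistic at the block ends therefore obeys $\chi_j=\Theta_j(\chi_{j-1},\xi_j)$, with $\Theta_j$ nondecreasing in its first argument.

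*Step 1: a large section of $A$ contains a large subcube.* Given $\xi_1,\dots,\xi_{j-1}$, call a value of $\xi_j$ *low* if it gives the smaller $\chi_j$, breaking ties in a fixed way. The map from $\xi$ to its set of low positions is a bijection onto the subsets of $\{1,\dots,m\}$. By Hoeffding's inequality, at most a fraction $e^{-m/8}<1/4$ of all $\xi$ have fewer than $l=\lceil m/4\rceil$ low positions.

Suppose the section of $A$ has measure at least $1/4$. Then it contains a point $\xi$ that is low on a set $\mathcal J$ of size $l$. Let $\xi'$ agree with $\xi$ off $\mathcal J$. Induction gives $\chi_j'\ge\chi_j$, because
$$\Theta_j(\chi'_{j-1},\xi'_j)\ge\Theta_j(\chi_{j-1},\xi'_j)\ge\Theta_j(\chi_{j-1},\xi_j).$$
So the section contains this entire $l$-dimensional subcube.

*Step 2: every such subcube usually contains a point with large $|R|$.* Fix a subcube with free positions $j_1<\dots<j_l$, and set those coordinates to $+1$. Let the symbols other than $\xi$ be random. Split the sum $R$ at the starts of the free blocks, as $R_0+R_1+\dots+R_l$.

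The free coordinates can give $R_1,\dots,R_l$ any signs. Hence the maximum of $|R|$ over the subcube is $\sum_i|R_i|$.

For $i\ge1$, condition on all symbols before the last block contributing to $R_i$. Then $R_i$ is a constant plus a sum of at least $\delta-1$ independent fair signs. The conditional probability that $|R_i|\le\varepsilon\sqrt\delta$ is at most $p=C(\varepsilon+\delta^{-1/2})$, with $C$ absolute.

The probability that at least $l/2$ of these sums are so small is at most $2^lp^{l/2}$. There are at most $3^m$ subcubes. Choose $\varepsilon$ small and $\delta_0$ large so that $6^mp^{m/8}\le1/8$ for all $m\ge12$. With probability at least $7/8$, every $l$-dimensional subcube then contains a point with $|R|\ge\varepsilon m\sqrt\delta/8$.

*Step 3.* Since $\mu_1(A)\ge1/2$, the section has measure at least $1/4$ with probability at least $1/4$. Both steps therefore apply with probability at least $1/8$. Each such section supplies a point of conditional mass $2^{-m}$, and $2^{-m}/8\ge e^{-m}$. Take $\eta_1=\varepsilon/8$. $\blacksquare$

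**Proof of the lower bound:** Put $\Upsilon=L/\sqrt{\min(\delta,L)}$, so that $\sqrt L\le\Upsilon\le L$. We may assume $J\le L^2$, and hence $\mathsf{MDE}\le L^2/\kappa$. A rule with a short window is also a rule with any longer window. At the cost of a constant factor in $\eta$, we may therefore assume $\delta\ge\delta_0$ and $\theta\eta_1\sqrt\delta\ge2$.

For $x\in\{\pm1\}^k$,
$$\mathsf{MDE}\ge\sum_{w\in A(x,n)}e^{-\varrho(k+n)}\mu_0(xw).$$
Use (6) and the inequality $|1+R(xw)|\ge|R(w)|-k-1$. This gives
$$\mathsf E_{\mu_1}\big[e^{\theta|R|};A(x,n)\big]\le e^{nI-L_k},\qquad L_k=L-2\log L-C(k+1).\tag{17}$$

Given $\tau_a=k+1$ and $Y_1^k=x$, the mean delay is
$$\sum_{n\ge1}\big(1-\mu_1(A(x,n))\big).\tag{18}$$
By (17), the terms with $n\le L_k/I$ contribute at least $L_k/I-C$.

Let $n^*=\lfloor L/I+\varepsilon\Upsilon\rfloor$. We claim that for a small fixed $\varepsilon$ and all large $L$,
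$$\mu_1(A(x,n^*))<1/2\qquad\text{whenever }k\le\log L.$$
At $n=n^*$, the right side of (17) is at most $\exp(\varepsilon I\Upsilon+C\log L)$. Suppose the claim fails.

- If $n^*\ge12\delta$, Lemma A.8 bounds the left side of (17) below by $\exp(\theta\eta_1m\sqrt\delta/2)$, where $m\ge n^*/(2\delta)$.
- For every $\delta$, the central limit theorem bounds the left side below by $\frac14\exp(\eta\sqrt{n^*})$.

Use the first bound when $\delta\le\min(L,L/(13I))$, and the second otherwise. In either case the left side is at least $\frac14e^{\eta\Upsilon}$, with $\eta$ independent of $\varepsilon$. This is a contradiction for small $\varepsilon$ and large $L$.

The probability $\mu_1(A(x,n))$ is nondecreasing in $n$. So for $k\le\log L$, the terms of (18) with $L/I<n\le n^*$ contribute at least $(\varepsilon\Upsilon-1)/2$. Averaging over $x$ and the geometric change time gives
$$\mathsf{MDD}\ge L/I-C\log L+\varepsilon\Upsilon/4.$$
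Since $\Upsilon\ge\sqrt L$, the lower bound follows. $\blacksquare$

### A.7 A matching CUSUM test

The middle inequality of Theorem 4.1 holds because (2) is a monotone rule.

**Proof of the upper bound:** For bounded $\delta$, take $F\equiv\varrho$ and $H=L$. The cost is at most $L/\varrho+C$, which suffices. For $\delta>L$, use the window $\lfloor L\rfloor$. We may therefore assume that $\delta$ exceeds a large constant and that $\delta\le L$.

*Step 1: the increments.* For $0\le r<\delta$, consider the grid $\{0\}\cup\{r,r+\delta,r+2\delta,\dots\}$. With $a$ the last grid point strictly before $n$, put
$$F_n^r=\ell(Y_{a+1}^n)-\ell(Y_{a+1}^{n-1}).$$
Let $\varsigma=1/\mathsf P\{Z_0=-1\}$, and use the increments and threshold
$$F_n=\frac1\delta\sum_rF_n^r-\frac{1+\log\varsigma}\delta,\qquad H=L+\log\delta.$$
Averaging over $r$ removes the dependence on the grid, so $F_n$ is a fixed function of $Y_n^{(\delta)}$.

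*Step 2: eagerness.* Conditioning on the hidden sign gives $\mu_0(ww')\le\varsigma\,\mu_0(w)\mu_0(w')$. A grid splits $Y_{k+1}^n$ into pieces $w_1,\dots,w_l$, with $l\le(n-k)/\delta+2$. Let $x$ be the observations from the last grid point at or before $k$ up to time $k$. Then
$$\sum_{k<t\le n}F_t^r=\ell(xw_1)-\ell(x)+\sum_{j\ge2}\ell(w_j).$$
The definition of $\ell$ gives
$$\mathsf E\Big[\exp\sum_{k<t\le n}F_t^r;\ \tau_a>n\Big]\le\varsigma^le^{-\varrho k}\sum_{x,w_1,\dots,w_l}\mu_0(x)\prod_j\mu_1(w_j)=\varsigma^le^{-\varrho k}.$$
By convexity, the same expectation with $F_t$ in place of $F_t^r$ is at most $\varsigma^2e^{-\varrho k-(n-k)/\delta}$.

A false alarm requires $\sum_{k<t\le n}F_t\ge H$ for some $k<n<\tau_a$. Markov's inequality and a union bound give
$$\mathsf P\{\tau_s<\tau_a\}\le C\delta e^{-H}=C/\kappa.$$
The change time is memoryless, so $\kappa\,\mathsf{MDE}\le C$.

*Step 3: delay.* Condition on $\tau_a=k+1$ and on $Y_1^k$. The products $Y_{k+1}\cdots Y_{k+t}$, for $t\ge1$, are independent fair signs. For each grid, sum the first $n$ of these signs over each piece and add the absolute values. Let $\Xi_n$ be the average of the result over the grids.

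Since $\log\cosh$ is 1-Lipschitz, (6) gives
$$\mathcal X_{k+n}\ge n(I-C/\delta)-\theta\,\Xi_n.$$
For $n\ge L/I$ we have $\mathsf E\Xi_n\le(n/\delta+2)\sqrt\delta\le Cn/\sqrt\delta$. Changing one of the signs changes $\Xi_n$ by at most two.

Put $I'=I-C/\sqrt\delta\ge I/2$. For $n>H/I'$, McDiarmid's inequality gives
$$\mathsf P\{\tau_s>k+n\mid\tau_a=k+1,Y_1^k\}\le\exp\Big(-\frac{(nI'-H)^2}{2\theta^2n}\Big).$$
These terms sum to at most $C\sqrt L$. Therefore
$$\mathsf{MDD}\le H/I'+C\sqrt L\le L/I+CL/\sqrt\delta.\qquad\blacksquare$$

Finally, consider the rule of Section 4 that stops when $\ell(Y_1^n)\ge L$. A change of measure gives
$$\mathsf P\{\tau_s<\tau_a\}=\mathsf E_{\mu_1}\big[e^{-\ell(Y_1^{\tau_s})};\tau_s<\infty\big]\le1/\kappa.$$
On $\{\tau_a=k+1\}$, (6) gives
$$\ell(Y_1^{k+n})\ge nI-\theta(k+1)-\theta|R(Y_{k+1}^{k+n})|.$$
By Hoeffding's inequality the conditional mean delay is at most $(L+\theta(k+1))/I+C\sqrt{L+k}$. Averaging over $k$ gives the cost $L/I+O(\sqrt L)$.
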